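# The cost of smoothing in semiparametric additive regression with general error distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the model $y=x\beta+g(t)+\text{error}$, with independent errors whose density $f$ has finite variance and finite Fisher information. We determine how much information about $\beta$ is lost in removing $g$. For estimating functions that compare each response only with $M$ neighbours on either side, we find the exact efficiency bound. It is attained without knowledge of $f$ when $g$ and $E(x|t)$ are Lipschitz. The relative loss is at least $1/(2M+1)$, with equality only for normal errors, and has order $\Omega(M^{-1/2})$, where $\Omega$ is a squared modulus of continuity of $(\sqrt f)'$. For unrestricted estimators, with $f$ known, a nondegenerate design and bounded second derivatives of $g$ and $E(x|t)$, the minimax risk exceeds the information bound by a relative amount of exact order $\Omega(n^{-2/5})+n^{-7/9}$. This is $n^{-2/5}$ for double exponential errors, and it can tend to zero arbitrarily slowly.

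*Key words and phrases.* Semiparametric regression, pseudoresiduals, adaptive estimation, second-order minimax risk, Stam's inequality.

Cuzick (1992) constructed an efficient estimator of $\beta$ for an unknown error density with finite Fisher information. His pseudoresiduals use far more than $n^{1/2}$ neighbours, and he left open the best choice of smoothing rates. Later work relaxed the assumptions or enlarged the model [Schick (1993), Bhattacharya and Zhao (1997), Yu, Mammen and Park (2011)], but concerns only the limiting variance. The cost of smoothing has been studied for least squares and for smooth error laws. Optimal linear differences of order $M$ inflate the least squares variance by the factor $1+1/(2M)$ [Hall, Kay and Titterington (1990), Yatchew (1997), Wang, Brown and Cai (2011)]. Linton (1995) expanded the risk of a least squares type estimator, and Golubev and Härdle (2000) found a second-order minimax term of the order of the mean squared error in estimating $g$. Here we determine the cost for every error density that Cuzick's theorem allows. It can be of much larger order than those results suggest.

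## 1. Statement of the results

Let

$$y_i=x_i\beta+g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $(x_i,t_i,\varepsilon_i)$ are independent copies of $(X,T,\varepsilon)$. Throughout, $(X,T)\in[0,1]^2$, $T$ has a density, and $\varepsilon$ is independent of $(X,T)$ with mean zero and finite variance. Its density $f$ is absolutely continuous, with score $\varphi=-f'/f$ and information $I=E\varphi^2(\varepsilon)<\infty$. Put

$$w(t)=E(X|T=t),\qquad u_i=x_i-w(t_i),\qquad V=E\,\mathrm{Var}(X|T),$$

and assume $V>0$. The information bound for the asymptotic variance is $1/(VI)$.

Let $s=\sqrt f$, and let $\xi$ have density $|\hat s|^2$, where $\hat s$ is the unitary Fourier transform. Then $\xi$ is symmetric and $E\xi^2=I/4$. Define

$$\Omega(\delta)=E\min(\xi^2,\delta^2\xi^4).$$

This function is positive and increasing, tends to zero with $\delta$, and satisfies $\Omega(\lambda\delta)\le\lambda^2\Omega(\delta)$ for $\lambda\ge1$. In particular $\Omega(\delta)\ge\delta^2\Omega(1)$ for $\delta\le1$. For a doubly infinite iid sequence of errors, define

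$$\varphi_M=E\{\varphi(\varepsilon_0)\mid \varepsilon_j-\varepsilon_0,\ |j|\le M\},\qquad J_M=E\varphi_M^2 .$$

Set $\varphi_\infty=\varphi(\varepsilon_0)$ and $J_\infty=I$. Since $E\varphi_M(\varepsilon_0-\varepsilon_1)=1$, we have $J_M>0$ for $M\ge1$.

Order the data by $t$ and put $r_j(b)=y_j-bx_j$. Consider estimating functions $S(b)$ that are finite sums of square integrable terms, each a function of the $t$'s, some of the $x_i$, and differences between some of the $r_j(b)$. Say that $S$ has *span $M$* if every term with $x_i$ among its arguments uses only residuals with $|j-i|\le M$. Differencing of order $M$ has span $M$. Given its first subsample, Cuzick's estimating function with bandwidth $M_2$ has span $2M_2$.

Let $E_h$ refer to the least favourable path $(\beta+h,g-hw)$. If $E_hS(\beta)^2$ is bounded near $h=0$, the efficacy of a nonconstant $S$ is

$$\mathrm{eff}(S)=\frac{\{(d/dh)E_hS(\beta)|_{h=0}\}^2}{n\,\mathrm{Var}\,S(\beta)} .$$

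For an unbiased estimating function this is the reciprocal of the usual sandwich variance.

We next define an estimator with span at most a given $M_n$. Split off a first subsample of size $N=\lfloor n^{2/3}\rfloor$ and order each subsample separately. From the first, compute

$$\tilde\beta=\frac{\sum(x_{i+1}-x_i)(y_{i+1}-y_i)}{\sum(x_{i+1}-x_i)^2}$$

and the regressogram $\tilde w$ of $x$ on $t$ with $\lceil N^{1/3}\rceil$ equal bins.

List as $\chi_1,\chi_2,\dots$ the functions $\cos\sum_ja_je_j$ and $\sin\sum_ja_je_j$ of $(e_j)_{j\in\mathbb Z}$, where the $a_j$ are rational, finitely many are nonzero, and $\sum a_j=0$. Scale each so that its absolute value and those of all its first and second partial derivatives sum to at most 1. Put $\ell=\lfloor\log n\rfloor$ and $m=\min(M_n,\ell)$. Let $\mathcal F_n$ consist of the sums $\sum_{l\le\ell}c_l\chi_l$ with $|c_l|\le\ell$, using only those $\chi_l$ that depend on coordinates $|j|\le m$.

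Minimize over $\mathcal F_n$ the average of $\psi^2-2\,\partial\psi/\partial e_0$ over the complete windows $(r_{i+j}(\tilde\beta))_{|j|\le m}$ of the first subsample. Subtract from the minimizer its average over those windows, and call the result $\hat\psi$. Summing over the complete windows of the second subsample, set

$$S(b)=\sum_i\{x_i-\tilde w(t_i)\}\,\hat\psi\big((r_{i+j}(b))_{|j|\le m}\big),\qquad \hat\beta=\tilde\beta-\frac{S(\tilde\beta)}{S'(\tilde\beta)}.\tag{2}$$

**THEOREM 1.** (a) *Every estimating function of span $M$ has $\mathrm{eff}(S)\le VJ_M$.*

(b) *Suppose $g$ and $w$ are Lipschitz and $M_n\to M\in\{1,2,\dots,\infty\}$. Then the estimator* (2), *which does not use $f$, satisfies*

$$n^{1/2}(\hat\beta-\beta)\to N\big(0,1/(VJ_M)\big).$$

**THEOREM 2.** (a) *For $1\le M<\infty$,*

$$J_M\le\frac{2M}{2M+1}\,I,$$

*with equality if and only if $f$ is normal.*

(b) *There are positive constants $c,C$, depending only on $f$, such that for $1\le M<\infty$,*

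$$c\,\Omega(M^{-1/2})\le I-J_M\le C\,\Omega(M^{-1/2}).$$

The last theorem places no restriction on the estimator. Fix $K>4$. Let $\Theta$ consist of all choices of $\beta$, $g$ and the law of $(X,T)$ such that:

(i) $|\beta|\le K$, $V\ge1/K$, and the density of $T$ lies between $1/K$ and $K$;

(ii) $g$ and $w$ have continuous second derivatives bounded by $K$.

Allowing estimators to depend on $f$, define the minimax excess risk

$$R_n(f)=\inf_{\hat\beta}\ \sup_\Theta\ \{nVI\,E(\hat\beta-\beta)^2-1\}.$$

**THEOREM 3.** *There are positive constants $c,C$, depending only on $f$ and $K$, such that for all large $n$,*

$$c\{\Omega(n^{-2/5})+n^{-7/9}\}\le R_n(f)\le C\{\Omega(n^{-2/5})+n^{-7/9}\}.$$

**REMARKS.** (i) Any span tending to infinity gives full efficiency, and no bounded span does. The span restricts only the smoothing of the responses: in (2) the covariates are centred by a wider smoother.

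(ii) For centred gamma errors of shape $\kappa>2$, $|\hat s(z)|^2$ is proportional to $(1/4+z^2)^{-(\kappa+1)/2}$. The double exponential law has the same $|\hat s|^2$ as $\kappa=3$. This gives the following orders.

| Error law | $I-J_M$ | $R_n(f)$ |
|---|---|---|
| Normal, or gamma with $\kappa>4$ | $M^{-1}$ | $n^{-7/9}$ |
| Double exponential | $M^{-1/2}$ | $n^{-2/5}$ |
| Gamma with $2<\kappa<4$ | $M^{-(\kappa-2)/2}$ | $n^{-\min\{2(\kappa-2)/5,\,7/9\}}$ |

(iii) Finite information implies no rate at all. Take $\hat s(z)$ proportional to $\sum_j2^{-j}z_j^{-3/2}(1-|z|/z_j)_+$, with $1\le z_j\uparrow\infty$. Then $s$ is a positive combination of Fejér kernels. Since $z\hat s(z)$ and $\hat s'$ are square integrable, $f=s^2$ has finite information and variance. Also $\Omega(1/z_j)\ge c4^{-j}$ with $c$ absolute. Given any positive $\eta_n\to0$, sufficiently rapid growth of $z_j$ therefore gives $R_n(f)/\eta_n\to\infty$.

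(iv) The first term of Theorem 3 has the order of the loss at span $n^{4/5}$. Its lower bound is proved with $X$ a fair coin independent of $T$, so it does not come from confounding. The exponent $7/9$ is familiar from Linton's (1995) expansion for a particular estimator. The lower bound applies equally when $f$ is unknown. The upper bound uses $f$, and we do not determine the further second-order cost of estimating it.

(v) Conditioning on differences goes back to Pitman (1939), and the criterion defining $\hat\psi$ to Cox (1985) and Hyvärinen (2005). Gupta, Lee, Price and Valiant (2022) use the information of a smoothed density in finite-sample location estimation. Our lower bounds use the van Trees identity [Gill and Levit (1995)] and sign priors like those of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Estimating $g$ and $w$ on separate subsamples follows Newey and Robins (2018).

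## 2. Proofs of the theorems

Two inequalities, proved in Lemmas 1 and 2 at the end, connect $\Omega$ with smoothing. First, for each $\delta>0$ there is a bounded function $\psi_\delta$, with a bounded continuous derivative and $E\psi_\delta(\varepsilon)=0$, such that

$$E\{\psi_\delta(\varepsilon+v)-\varphi(\varepsilon)\}^2\le C(1+|v|/\delta)^4\,\Omega(\delta)\quad\text{for all }v.\tag{3}$$

Second, let $(\theta,Z)$ be independent of $\varepsilon$, and suppose the conditional density of $\theta$ given $Z$ has expected Fisher information at most $\delta^{-2}$. Then

$$E\,\mathrm{Var}\{\varphi(\varepsilon)\mid\varepsilon+\theta,Z\}\ge c\,\Omega(\delta).\tag{4}$$

We also use two standard facts. By quadratic mean differentiability, if the errors are shifted by $hc_i$, with the $c_i$ bounded functions of the covariates, then

$$(d/dh)E_hH\,\big|_{h=0}=E\Big\{H\sum c_i\varphi(\varepsilon_i)\Big\}\tag{5}$$

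for every statistic $H$ whose second moment is bounded near $h=0$. Next, if $2p+1$ independent variables have second moments at most $a^2$, their median exceeds $za$ in absolute value with probability at most $2^{2p+1}z^{-2p-2}$. Hence

$$E|\mathrm{median}|^{2p}\le C_p\,a^{2p}.\tag{6}$$

**PROOF OF THEOREM 2.** Sums run over $|j|\le M$. By (5), $\sum\varphi(\varepsilon_j)$ is orthogonal to every square integrable function of the differences. The projection of $\varphi(\varepsilon_0)$ on this sum has squared norm $I/(2M+1)$, which gives the inequality in (a).

Equality holds exactly when $\varphi(\varepsilon_0)-(2M+1)^{-1}\sum\varphi(\varepsilon_j)$ is almost surely a function of the differences. This is so for normal errors. Conversely, suppose it is so, and let $O$ be the open set $\{f>0\}$. Applying $(\partial/\partial e_0)\sum\partial/\partial e_j$ in the sense of distributions on $O^{2M+1}$ gives $\varphi''=0$ on $O$. Thus $\log f$ is a polynomial of degree at most two on each component of $O$. Since $f$ is continuous, no component has a finite endpoint, and $f$ is normal.

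For (b), take $\theta$ standard normal and $Z=(\varepsilon_j+\theta)_{0<|j|\le M}$. The posterior score for $\theta$ is the derivative of the log joint density, so the expected posterior information is $1+2MI$. The pair $(\varepsilon_0+\theta,Z)$ determines the differences, and (4) gives the lower bound.

For the upper bound we may assume $M\ge3$. Let $\bar\varepsilon$ be the median of the means of five disjoint groups of $\lfloor2M/5\rfloor$ errors other than $\varepsilon_0$, and let $\delta=M^{-1/2}$. Since $\psi_\delta(\varepsilon_0-\bar\varepsilon)$ is a function of the differences, (3) and (6) give

$$I-J_M\le E\{\psi_\delta(\varepsilon_0-\bar\varepsilon)-\varphi(\varepsilon_0)\}^2\le C\,\Omega(\delta).\qquad\square$$

**PROOF OF THEOREM 1.** After ordering, the errors are still iid and independent of the covariates. Extend them to a doubly infinite sequence, and write $\varphi_{M,i}$ for $\varphi_M$ centred at $i$. Given $(\mathbf t,\boldsymbol\varepsilon)$, the $u_i$ are independent with mean zero.

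(a) Since $r_j(\beta)=g(t_j)+\varepsilon_j$, only terms with $x_i$ as an argument contribute to $E\{u_iS(\beta)|\mathbf t,\boldsymbol\varepsilon\}$. Given $\mathbf t$, this expectation is therefore a function of the differences $\varepsilon_j-\varepsilon_i$, $|j-i|\le M$. By (5), the derivative in the efficacy equals

$$E\Big\{S(\beta)\sum u_i\varphi(\varepsilon_i)\Big\}=E\Big\{S(\beta)\sum u_i\varphi_{M,i}\Big\}.$$

The last sum has mean zero and variance $nVJ_M$. The Cauchy–Schwarz inequality gives the result.

(b) Write $\tilde O_p$ for an order in probability up to a power of $\log n$, and $E_1$ for expectation given the first subsample. The denominator of $\tilde\beta$ is $2NV\{1+o_p(1)\}$. The errors contribute $O_p(N^{1/2})$ to its numerator and $g$ contributes $O(1)$, so $\tilde\beta-\beta=O_p(N^{-1/2})$. The usual bias and variance bounds give $E\{\tilde w(T)-w(T)\}^2=O(N^{-2/3})$.

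Within window $i$, differences of the $r_j(\tilde\beta)$ and of the $\varepsilon_j$ agree to within $|\tilde\beta-\beta|+C(t_{i+m}-t_{i-m})$, and $\sum_i(t_{i+m}-t_{i-m})\le2m$. Averages of $\chi_l$, $\chi_l\chi_{l'}$ and $\partial\chi_l/\partial e_0$ over error windows have variance $O(m/N)$. Integration by parts then shows that, uniformly on $\mathcal F_n$, the criterion is within $\tilde O_p(N^{-1/2})$ of

$$E\psi^2-2E\psi\varphi(\varepsilon_0)=E(\psi-\varphi_M)^2-J_M .$$

The infimum of $E(\psi-\varphi_M)^2$ over $\mathcal F_n$ tends to zero. For finite $M$ this holds because the trigonometric functions span a dense subspace of $L_2$ under any law of the differences. For $M=\infty$ we also use Theorem 2(b). Since $E\varphi_M=0$, the centred minimizer satisfies

$$E_1(\hat\psi-\varphi_M)^2=o_p(1),\qquad E_1\hat\psi=\tilde O_p(N^{-1/2}).$$

Let $\hat\psi_i$ be $\hat\psi$ evaluated at the errors in window $i$ of the second subsample. Then

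$$S(\beta)=\sum u_i\varphi_{M,i}+\sum u_i(\hat\psi_i-\varphi_{M,i})+\sum(w-\tilde w)(t_i)\hat\psi_i+\tilde O_p(1).$$

The second sum has conditionally uncorrelated centred terms and is $o_p(n^{1/2})$. Given the first subsample and $\mathbf t$, the third has mean $\tilde O_p(nN^{-5/6})$ and standard deviation $\tilde O_p(n^{1/2}N^{-1/3})$. It is therefore $o_p(n^{1/2})$ as well.

We have $|S''|\le n\ell^2$, and the same replacements give

$$-\frac{S'(\tilde\beta)}n=\frac1n\sum_iu_i\sum_{|j|\le m}x_{i+j}\Big(\frac{\partial\hat\psi}{\partial e_j}\Big)_i+o_p(1).$$

Conditionally, the summands are $2m$-dependent and bounded by $\ell^2$, with means $\mathrm{Var}(X|T=t_i)\,E_1\hat\psi\varphi_M$. The right side thus tends to $VJ_M$ in probability. Taylor's formula yields

$$\hat\beta-\beta=-\frac{S(\beta)}{S'(\tilde\beta)}+\tilde O_p(N^{-1})=\frac{\sum u_i\varphi_{M,i}}{nVJ_M}+o_p(n^{-1/2}).$$

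The $\varphi_{M,i}$ are identically distributed, square integrable and finitely dependent. Hence $\max_i|\varphi_{M,i}|=o_p(n^{1/2})$ and $n^{-1}\sum\mathrm{Var}(X|T=t_i)\varphi_{M,i}^2\to VJ_M$ in probability. Lindeberg's theorem, applied given $(\mathbf t,\boldsymbol\varepsilon)$, finishes the proof. $\square$

**PROOF OF THEOREM 3: LOWER BOUND.** The data are now unordered. We treat the two terms separately, in each case with $T$ uniform and $X\in\{0,1\}$. Put $z_i=x_i-1/2$.

Fix a smooth function $b$ supported in $(0,1)$, with $0\le b\le1$ and $b=1$ on $[1/3,2/3]$. For $k$ equal bins, put $b_j(t)=b(kt-j+1)$ and $\delta=c_0k^{-2}$, where $c_0\sup|b''|\le K$. Let $\lambda(v)=\cos^2(\pi v/2)$ on $[-1,1]$, a density with information $\pi^2$. Draw $\beta$ from $\lambda$, independently of everything else, and let

$$g=-\beta/2+\sum_j\theta_jb_j,\qquad|\theta_j|\le\delta .$$

Then $y_i=\beta z_i+e_i$, where $e_i=\sum_j\theta_jb_j(t_i)+\varepsilon_i$. Expectations now include the prior, and we may assume $|\hat\beta|\le1$. Integration by parts in $\beta$ gives

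$$E(\hat\beta-\beta)A=1,\qquad A=\sum z_i\varphi(\varepsilon_i)+\frac{\lambda'}{\lambda}(\beta),\qquad EA^2=\frac{nI}4+\pi^2.\tag{7}$$

In each case we replace $A$ by a variable with a smaller second moment for which the first identity still holds.

*The first term.* Take $k=\lceil n^{1/5}\rceil$, $w=1/2$, and the $\theta_j/\delta$ iid with density $\lambda$. Replace $A$ by its conditional expectation given $\beta$ and the data. As the $z_i$ are independent of $(\mathbf e,\boldsymbol\varepsilon,\mathbf t)$, the second moment falls by

$$\frac14\sum_iE\,\mathrm{Var}\{\varphi(\varepsilon_i)\mid\mathbf e,\mathbf t\}.$$

Condition on $t_i$ lying in the middle third of bin $j$, so that $e_i=\theta_j+\varepsilon_i$. Given $Z=(t_l,e_l)_{l\ne i}$, the density of $\theta_j$ has expected information at most $\pi^2\delta^{-2}+nI/k\le Cn^{4/5}$. By (4), the reduction is at least $cn\Omega(n^{-2/5})$, which tends to infinity. Since $V=1/4$, the Cauchy–Schwarz inequality gives $R_n(f)\ge c\,\Omega(n^{-2/5})$.

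*The second term.* Take $k=\lceil n^{2/9}\rceil$. Let $\alpha/\alpha_0$ have density $\lambda$, for a small constant $\alpha_0\le1/2$. Given $\alpha$, draw independent pairs of signs $(\sigma_j,\tau_j)$ with probabilities $(1+\alpha\sigma_j\tau_j)/4$. Set

$$w=1/2+\delta\sum\sigma_jb_j,\qquad\theta_j=\delta\tau_j .$$

Then $V=1/4-O(n^{-8/9})$. Put $\mu=n\delta^2/k$, so that $\mu\to0$ and $k\mu^2\asymp1$.

Let $\mathcal E$ be the event that every bin has at most $2n/k$ points, and at least $n/(4k)$ in its middle third. Its probability tends to one. Fix $\mathbf t\in\mathcal E$, so that $\mu_j=\delta^2\sum_ib_j(t_i)^2$ lies in $[\mu/4,2\mu]$.

Let $E_0$ denote expectation given $\mathbf t$ when $\alpha=0$. Put $\bar\sigma_j=E_0(\sigma_j|\mathbf x)$ and $\bar\tau_j=E_0(\tau_j|\mathbf e)$. The likelihood ratio of $(\mathbf x,\mathbf e)$ for $\alpha$ against $0$ is $\prod_j(1+\alpha\bar\sigma_j\bar\tau_j)$. The posterior score for $\alpha$ is therefore

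$$B=\sum_j\frac{\bar\sigma_j\bar\tau_j}{1+\alpha\bar\sigma_j\bar\tau_j}+\frac1{\alpha_0}\frac{\lambda'}{\lambda}\Big(\frac\alpha{\alpha_0}\Big).$$

It has mean zero given $\beta$ and the data. So any multiple of $B1_{\mathcal E}$ may be subtracted from $A$ in the first identity of (7).

Put $Y_j=\delta\sum_ib_j(t_i)\varphi(\varepsilon_i)$. We claim that for large $n$,

$$E_0\bar\sigma_j^2\le C\mu,\qquad E_0\bar\tau_j^2\le C\mu,\qquad E_0\bar\tau_jY_j\ge c\mu.\tag{8}$$

Let $Q_v(\mathbf e)=\prod_is(e_i-v\delta b_j(t_i))$, with the product over bin $j$. Let $\dot Q_v$ be its derivative in $v$ in Lebesgue $L_2$. With $P=\delta\sum_ib_j(t_i)\xi_i$ for independent copies $\xi_i$ of $\xi$, Plancherel's theorem gives, for $v,v'\in[-1,1]$,

$$\|\dot Q_v\|^2=I\mu_j/4,\qquad\|\dot Q_v-\dot Q_{v'}\|^2\le4E\min(P^2,P^4)=o(\mu).$$

The last bound is uniform in $j$ and $\mathbf t\in\mathcal E$, because $P^2/\mu_j$ is uniformly integrable. Indeed, symmetric truncation of the $\xi_i$ splits $P/\sqrt{\mu_j}$ into a part with bounded fourth moment and a part with small variance. It follows that $Q_1-Q_{-1}=2\dot Q_{\pm1}+o(\mu^{1/2})$ in $L_2$.

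Since $\bar\tau_j=(Q_1^2-Q_{-1}^2)/(Q_1^2+Q_{-1}^2)$, we have

$$\tfrac12\|Q_1-Q_{-1}\|^2\le E_0\bar\tau_j^2\le\|Q_1-Q_{-1}\|^2,$$

$$E_0\bar\tau_jY_j=\int\bar\tau_j\,(Q_1\dot Q_1+Q_{-1}\dot Q_{-1})=E_0\bar\tau_j^2+o(\mu).$$

This proves the last two bounds in (8). The same comparison bounds $E_0\bar\sigma_j^2$ by the squared Hellinger distance between two products of Bernoulli laws, which is at most $C\mu_j$.

The terms of $B$ are uncorrelated, so (8) gives

$$E(B^2|\mathbf t)\le Ck\mu^2+\pi^2/\alpha_0^2=O(1).$$

The contribution of bin $j$ to $E(AB|\mathbf t)$ is the average over $\alpha$ of

$$E_0\Big\{(1+\alpha\sigma_j\tau_j)\frac{\bar\sigma_j\bar\tau_j}{1+\alpha\bar\sigma_j\bar\tau_j}\sum_{i\in\text{bin }j}z_i\varphi(\varepsilon_i)\Big\}.\tag{9}$$

Under $E_0$, $(\sigma_j,\mathbf x)$ and $(\tau_j,\boldsymbol\varepsilon)$ are independent. Within the bin, the Gram matrices of the $z_i$ and of the $\varphi(\varepsilon_i)$ have norms at most $1/4+\mu_j$ and $I$. So for functions $F(\sigma_j,\mathbf x)$ and $G(\tau_j,\boldsymbol\varepsilon)$, Bessel's inequality gives

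$$\Big|\sum_iE_0(Fz_i)\,E_0\{G\varphi(\varepsilon_i)\}\Big|\le C(E_0F^2\,E_0G^2)^{1/2}.$$

Expand (9) in powers of $\alpha$. As $|\bar\sigma_j|,|\bar\tau_j|\le1$, the nonconstant terms total at most $C\alpha_0\mu$ in absolute value. As $E_0\bar\sigma_jz_i=\delta b_j(t_i)$, the constant term is $E_0\bar\tau_jY_j$. For small $\alpha_0$ we obtain $E(AB|\mathbf t)\ge ck\mu$.

Subtracting the best multiple of $B1_{\mathcal E}$ therefore reduces $EA^2$ by at least $c(k\mu)^2\asymp k$. Hence

$$R_n(f)\ge ck/n-O(n^{-8/9})\ge c'n^{-7/9}.\qquad\square$$

**PROOF OF THEOREM 3: UPPER BOUND.** Put $\delta=n^{-2/5}$ and $\Lambda=\Omega(\delta)+n^{-7/9}$, so that $\delta^2\le C\Lambda$. Norms and inner products refer to the law of $T$, and all bounds are uniform on $\Theta$.

Let $k_1=\lceil n^{1/5}\rceil$, and let $k_2\asymp n^{2/9}$ be a multiple of $k_1$. Let $\mathcal L_1\subset\mathcal L_2$ be the spaces of piecewise linear functions, not necessarily continuous, on $k_1$ and $k_2$ equal bins. Choose $g_1,w_1\in\mathcal L_1$ uniformly within $C\delta$ of $g,w$.

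Divide the sample into three nearly equal parts, and each part into seven nearly equal groups. In each group of the first part, regress $y$ on $x$ and $\mathcal L_1$ by least squares. Represent members of $\mathcal L_1$ by their two end values on each bin, and let $(\tilde\beta,\tilde g)$ be the coordinatewise median of the seven fits. In the second part, regress $x$ on $\mathcal L_2$ to obtain $\tilde w$. With "ave" denoting an average over the third part, set $\tilde u_i=x_i-\tilde w(t_i)$, $\tilde V=\max(\operatorname{ave}\tilde u_i^2,1/K)$ and

$$\beta^*=\tilde\beta+\frac{\operatorname{ave}\tilde u_i\,\psi_\delta\{y_i-\tilde\beta x_i-\tilde g(t_i)\}}{I\tilde V}.$$

Rotate the roles of the parts, and average the three results with weights proportional to the size of the third part. Let $\hat\beta$ be this average on the event $\mathcal G$ below, and zero otherwise.

The event $\mathcal G$ depends only on the covariates. It requires that:

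- in every group, the empirical mean of $h^2$ is within a factor 2 of $\|h\|^2$ for all $h\in\mathcal L_2$;
- in every group, the mean squared residual of $x$ on $\mathcal L_1$ is at least $1/(2K)$;
- each of the three fits $\tilde w$ satisfies $\sup|\tilde w|\le2$.

Bernstein's inequality for the $2\times2$ Gram matrices of the bins, and Hoeffding's inequality for $\sum u_i^2$ and for linear forms in the $u_i$, give $P(\mathcal G^c)=O(n^{-2})$. In the moment calculations we replace any fit whose own conditions fail by $(\beta,g_1)$ or $w$. This preserves independence and changes nothing on $\mathcal G$.

*The preliminary fits.* In one group, let $H$ project off $\mathcal L_1$. The error of the slope has denominator at least $cn$ and numerator

$$\mathbf x'H\boldsymbol\varepsilon+\mathbf u'H(\mathbf g-\mathbf g_1)+(\mathbf w-\mathbf w_1)'H(\mathbf g-\mathbf g_1),$$

whose mean square is $O(n+n\delta^2+n^2\delta^4)=O(n)$. Each fitted end value then differs from that of $g_1$ by $O(k_1/n+\delta^2+1/n)=O(\delta^2)$ in mean square. By (6), $\rho=\beta-\tilde\beta$ and $d=g-\tilde g$ satisfy

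$$E\rho^6\le Cn^{-3},\qquad\sup_tE\,d(t)^6\le C\delta^6.\tag{10}$$

For $\tilde w$ we have

$$E\|w-\tilde w\|^2\le Cn^{-7/9},\qquad E\langle w-\tilde w,d\rangle^2\le C(\delta^2/n+k_2^{-8})\le C\Lambda/n.\tag{11}$$

To see this, let $\Pi$ be the population projection on $\mathcal L_2$. Then $\tilde w-w$ is the sum of three terms. The term $\Pi w-w$ has norm $O(k_2^{-2})$, and its inner product with $d$ is $\langle\Pi w-w,g-\Pi g\rangle=O(k_2^{-4})$. The fit to the $u_i$ has expected squared norm $O(k_2/n)$, and given $d$ its inner product with $d$ has mean square $O(\|d\|^2/n)$. The fit to $w-\Pi w$ has expected squared norm $O(k_2^{-3}/n)$, because that function is orthogonal to $\mathcal L_2$ and the squares of an orthonormal basis sum to $O(k_2)$.

*Linearization.* Write $E\psi_\delta(\varepsilon+v)=Iv+\nu(v)$. Then $\nu(0)=0$, and integration by parts with (3) gives

$$|\nu'(v)|=\big|E\{\psi_\delta(\varepsilon+v)-\varphi(\varepsilon)\}\varphi(\varepsilon)\big|\le C(1+|v|/\delta)^2\,\Omega(\delta)^{1/2}.\tag{12}$$

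Put $v_i=d(t_i)+\rho x_i$ and

$$W=\operatorname{ave}\{\tilde u_i\psi_\delta(\varepsilon_i+v_i)-u_i\varphi(\varepsilon_i)\}-IV\rho .$$

Let $E_2$ denote expectation given the first two parts. The conditional variance of $W$ has expectation at most $C\Lambda/n$, by (3), (10) and (11). The conditional mean is

$$I\langle w-\tilde w,d\rangle+I\rho\langle w-\tilde w,w\rangle+E_2\big[u_i\{\nu(v_i)-\nu(d(t_i))\}\big]+E_2\big[(w-\tilde w)(t_i)\nu(v_i)\big].$$

By (10)–(12), these four terms have mean squares of order at most $\Lambda/n$, $n^{-16/9}$, $\Omega(\delta)/n$ and $n^{-7/9}\delta^2\Omega(\delta)$. Thus $EW^2\le C\Lambda/n$.

With $L^*=\operatorname{ave}u_i\varphi(\varepsilon_i)/(VI)$,

$$\beta^*-\beta-L^*=(\rho+L^*)(V/\tilde V-1)+W/(I\tilde V).$$

Here $\tilde V$ depends only on the covariates of the second and third parts, and $E(V/\tilde V-1)^2\le Cn^{-7/9}$. Averaging over the rotations and allowing for $\mathcal G^c$, we obtain

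$$\hat\beta-\beta=L+\Delta,\qquad L=\frac{\sum u_i\varphi(\varepsilon_i)}{nVI},\qquad E\Delta^2\le C\Lambda/n.\tag{13}$$

*The cross term.* On $\mathcal G$, adding $h\{x_i-w_1(t_i)\}$ to every $y_i$ adds exactly $h$ to $\hat\beta$. Put $U=\sum(w-w_1)(t_i)\varphi(\varepsilon_i)$. Then (5) gives

$$E(\hat\beta-\beta)(nVIL+U)=P(\mathcal G).$$

Since $nVI\,EL^2=1$, $ELU=0$ and $EU^2\le Cn\delta^2$,

$$nVI\,|EL\Delta|\le P(\mathcal G^c)+C\delta\Lambda^{1/2}\le C\Lambda .$$

Together with (13), this gives $nVI\,E(\hat\beta-\beta)^2\le1+C\Lambda$. $\square$

It remains to establish (3) and (4). Norms now refer to Lebesgue measure, and $s'=-\varphi s/2$.

**LEMMA 1.** *There is a function $\psi_\delta$ with the properties stated at* (3), *with an absolute constant $C$.*

**PROOF.** Let $q$ be the convolution of $s$ with the logistic density of scale $\delta$. Then $q>0$, $|q'|\le q/\delta$ and $|q''|\le q/\delta^2$. So $\psi=-2q'/q$ is bounded by $2/\delta$ and has a bounded continuous derivative. Writing $s_v=s(\cdot-v)$, we have

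$$\{\psi-\varphi(\cdot-v)\}s_v=2(s_v'-q')+\psi\,(s_v-q+vq')+2v\,q'^2/q.\tag{14}$$

The logistic characteristic function $\gamma$ satisfies $|1-\gamma(z)|\le C\min(1,z^2)$ and $|z\gamma(z)|\le C\min(1,|z|)$. With $a=1+|v|/\delta$ and $z=\delta\xi$, it follows that

$$|e^{-iv\xi}-\gamma(z)|\le Ca\min(1,|z|),\qquad|e^{-iv\xi}-(1-iv\xi)\gamma(z)|\le Ca^2\min(|z|,z^2).$$

Plancherel's theorem now gives

$$\|s_v'-q'\|^2\le Ca^2\Omega(\delta),\quad\|s_v-q+vq'\|^2\le Ca^4\delta^2\Omega(\delta),\quad\|q''\|^2\le C\delta^{-2}\Omega(\delta).$$

Integrating the derivative of $q'^3/q$ gives $\int q'^4/q^2=3\int q'^2q''/q$, and so $\|q'^2/q\|\le3\|q''\|$ [compare Lions and Villani (1995)]. The squared norm of (14) is therefore at most $Ca^4\Omega(\delta)$. The case $v=0$ shows that $\{E\psi(\varepsilon)\}^2\le C\Omega(\delta)$, so we may take $\psi_\delta=\psi-E\psi(\varepsilon)$. $\square$

**LEMMA 2.** *Inequality* (4) *holds with an absolute constant $c$. In particular, for every density $p$ with finite information $I(p)$,*

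$$I(f)-I(f*p)\ge c\,\Omega\big(I(p)^{-1/2}\big).$$

For large $I(p)$, Stam's (1959) inequality gives a lower bound only of order $1/I(p)$.

**PROOF.** For integrable $p\ge0$, put

$$D(p)=\int\min_a\int\{\varphi(x)-a\}^2f(x)\,p(y-x)\,dx\,dy .$$

This functional is nonnegative, homogeneous, superadditive and translation invariant. If $\theta$ has density $p$, then

$$D(p)=E\,\mathrm{Var}\{\varphi(\varepsilon)|\varepsilon+\theta\}=I(f)-I(f*p).$$

Let $D_\delta$ be its value at a uniform density on an interval of length $\delta$. We first show that $\Omega(\delta)\le CD_\delta$.

By averaging over the origin $y$ of a grid, we can find intervals $A_j=[y+j\delta/2,\ y+j\delta/2+\delta]$ and constants $a_j$ such that

$$\sum_j\int_{A_j}(\varphi-a_j)^2f\le2D_\delta .$$

Let $h_j$ be the triangular function of height one on $A_j$, so that $\sum h_j=1$, and put $\eta=\sum a_jh_j$. We have $\eta-\varphi=\sum h_j(a_j-\varphi)$ and $\eta'=\sum h_j'(a_j-\varphi)$, with at most two nonzero terms at almost every point. With all functions evaluated at $\varepsilon$, this gives

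$$E(\eta-\varphi)^2\le2D_\delta,\qquad\delta^2E\eta'^2\le16D_\delta.\tag{15}$$

Next we control the large values of $\eta$. Let $F(z)=z\min(1,\delta^2z^2)$ and $G=E\eta F(\eta)<\infty$. Then $F(z)^2\le zF(z)$ and $F'(z)^2\le9\delta^2zF(z)$. Integration by parts gives $E\varphi F(\eta)=EF'(\eta)\eta'$. Hence, by (15),

$$G=E(\eta-\varphi)F(\eta)+EF'(\eta)\eta'\le14(D_\delta G)^{1/2},$$

so that $G\le196D_\delta$.

Let $\bar\eta$ be $\eta$ truncated at $\pm1/\delta$. Pointwise,

$$(\eta-\bar\eta)^2\le\eta F(\eta),\qquad\delta^2\bar\eta^2\varphi^2\le2(\varphi-\eta)^2+2\eta F(\eta).$$

The function $r=-\bar\eta s/2$ has derivative $-\bar\eta's/2+\bar\eta\varphi s/4$. Plancherel's theorem and the preceding bounds give

$$\Omega(\delta)\le2\|s'-r\|^2+2\delta^2\|r'\|^2\le CD_\delta .$$

Now let $p$ be a density with $I(p)\le2\delta^{-2}$. On each cell of a grid of mesh $\delta$, let $p_0$ equal the minimum of $p$ over that cell. Then

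$$\|\sqrt p-\sqrt{p_0}\|^2\le\delta^2\|(\sqrt p)'\|^2\le1/2,$$

so $\int p_0\ge(1-2^{-1/2})^2$. By superadditivity,

$$D(p)\ge D_\delta\int p_0\ge c\,\Omega(\delta).$$

By Markov's inequality, the conditional density of $\theta$ given $Z$ has information at most $2\delta^{-2}$ with probability at least $1/2$. Averaging over $Z$ proves (4). $\square$
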